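# Quadratic maps for which the vector proximal method converges only weakly

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal method of Bonnel, Iusem and Svaiter for convex vector optimization in a Hilbert space generates sequences that converge weakly whenever they are bounded. We show that this conclusion cannot be strengthened to norm convergence, even for continuous quadratic maps and constant regularization parameters. The example is explicit and takes values in $\mathbb R^3$, ordered by the exponential cone. No such example exists in lower dimension, and a fourth objective makes the initial section complete. We then characterize the finite dimensional ordering cones $C$ such that, for every $m$, all bounded sequences of the method converge strongly on continuous convex quadratic maps ordered by $C\times\mathbb R^m_+$. They are exactly the cones through which some finite triangular array $(b-a)_{a\le b}$ cannot be factored with arbitrary accuracy.

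## 1 Introduction

Let $X$ be a real Hilbert space, and let $Y$ be ordered by a closed, convex, pointed cone $C$ with nonempty interior. Bonnel, Iusem and Svaiter [4] look for weakly efficient points of $F:X\to Y$ by taking as $x_{n+1}$ any weakly efficient point of

$$F(x)+\frac{\alpha_n}{2}\|x-x_n\|^2e_n\quad\text{on}\quad \Omega_n=\{x:F(x)\preceq_C F(x_n)\},\tag{1}$$

where $\alpha_n>0$ and $e_n\in\operatorname{int}(C)$. They prove weak convergence under convexity and completeness hypotheses. We ask whether the convergence must be strong for the simplest nonlinear maps, the quadratic ones.

We first recall the scalar case. Güler [9] showed that the proximal method can fail to converge in norm, and further examples were derived in [2] from Hundal's construction [10]. Recently, Bauschke and Tung [3] obtained the same failure for FISTA applied to a quadratic function on a specially built infinite dimensional cone. All these examples need a nonquadratic objective or a constraint. Indeed, a convex quadratic function with a minimizer is even about that point, so its proximal sequences converge strongly by Brézis and Lions [5]. Products of three orthogonal projections can diverge in norm [11], but no descent condition such as $x_{n+1}\in\Omega_n$ is imposed there.

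Thus the scalar method, applied to a fixed solvable scalarization of a convex quadratic map, always converges strongly. The distinctive feature of (1), according to [4, Remark 4], is that the scalarization may change at each step. We show that this freedom can destroy strong convergence, and that the ordering cone is responsible.

i) Theorem 1 gives a continuous convex quadratic map into $\mathbb R^3$, ordered by the exponential cone, for which (1) with constant $\alpha_n$ and $e_n$ generates a sequence that converges weakly but not strongly. With a fourth objective, the completeness hypothesis of [4] holds as well.

ii) Theorem 2 identifies the obstruction when $\dim Y<\infty$. We call it a *ramp*. If $C$ does not carry arbitrarily long ramps, then bounded sequences converge strongly on all convex quadratic problems, even after finitely many scalar objectives are appended. Otherwise, strong convergence fails for some problem with five additional objectives and $\alpha_n\to0$.

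The positive half of Theorem 2 is an inequality of the type used by Sakai [12] for products of projections.

Section 2 fixes the notation and proves two lemmas. Section 3 contains the example and Section 4 the characterization. Section 5 discusses extensions and limitations.

## 2 Problem statement and notation

Unless stated otherwise, $Y$ is a finite dimensional Euclidean space and $C$ is as above. We write $y\preceq_C y'$ if $y'-y\in C$, and $y\prec_C y'$ if $y'-y\in\operatorname{int}(C)$. The positive polar cone is $C^+$. A point $\bar x$ is *weakly efficient* if no feasible $x$ has $F(x)\prec_C F(\bar x)$.

A *convex quadratic map* is $F(x)=Q(x)+Lx+F(0)$, where $L$ is bounded and linear, $Q(x)=B(x,x)$ with $B$ bounded and bilinear, and $Q(x)\in C$ for all $x$. The last condition is equivalent to $C$-convexity.

Both algorithms of [4] use a bounded sequence $\alpha_n>0$ and unit vectors $e_n\in\operatorname{int}(C)$, and they remain at $x_n$ if it is weakly efficient. Otherwise, **ALG1** performs the step (1). **ALG2** is given $\sigma\in[0,1)$ and unit vectors $z_n\in C^+$. With $\gamma_n=\alpha_n\langle e_n,z_n\rangle$, it takes $x_{n+1}\in\Omega_n$ such that

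$$\langle F(y)-F(x_{n+1}),z_n\rangle+\gamma_n\langle x_{n+1}-x_n,y-x_{n+1}\rangle\ge-\frac{\sigma\gamma_n}{2}\|x_{n+1}-x_n\|^2\quad\forall y\in\Omega_n.\tag{2}$$

The weakly efficient points of a $C$-convex problem are the minimizers of its scalarizations by elements of $C^+\setminus\{0\}$ [4, Theorem 1]. Hence **ALG1** satisfies (2) with $\sigma=0$ and suitable $z_n$.

The completeness hypothesis of [4] is the following.

**(A)** Whenever $a_1=x_0$ and $F(a_{n+1})\preceq_C F(a_n)$ for all $n$, there is $a$ with $F(a)\preceq_C F(a_n)$ for all $n$.

Put $\Omega=\bigcap_n\Omega_n$. This set is nonempty under (A). It also contains every weak cluster point of $\{x_n\}$, because the sets $\Omega_n$ are closed, convex and nested. We write $d_i=x_i-x_{i-1}$.

**Lemma 1.** *Let $\{x_n\}$ be generated by either algorithm for a convex quadratic map. For each $i\ge1$ there is $\lambda_i\in C^+$ such that*

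$$\langle F(y)-F(x_i),\lambda_i\rangle+\langle d_i,y-x_i\rangle\ge-\frac\sigma2\|d_i\|^2\quad\forall y\in X.\tag{3}$$

*Consequently, for $p\in\Omega$,*

$$\|x_{i-1}-p\|^2-\|x_i-p\|^2\ge(1-\sigma)\|d_i\|^2+2\langle F(x_i)-F(p),\lambda_i\rangle.\tag{4}$$

*Proof.* Let $i=n+1$. If $x_n$ is weakly efficient, take $\lambda_i=0$. Otherwise the constraint defining $\Omega_n$ satisfies Slater's condition. By Lagrange duality there is $\mu\in C^+$ such that (2) holds on all of $X$ once $\langle F(y)-F(x_n),\mu\rangle$ is added to its left side. This term is at most $\langle F(y)-F(x_{n+1}),\mu\rangle$, so $\lambda_i=(z_n+\mu)/\gamma_n$ satisfies (3). Taking $y=p$ gives (4). □

**Lemma 2.** *Let $F$ be convex quadratic and let $x_n\rightharpoonup0$. Suppose that $F(x_{n+1})\prec_C F(x_n)$, and that $x_{n+1}$ minimizes $\langle F(x)+\frac{\alpha_n}2\|x-x_n\|^2e_n,z_n\rangle$ over $X$ for some $z_n\in C^+\setminus\{0\}$. Then $\{x_n\}$ is an **ALG1** sequence for $F$. It is also one for the map $(F,\|\cdot\|^2)$, ordered by $C\times\mathbb R_+$, with parameters $\sqrt2\alpha_n$ and $(e_n,1)/\sqrt2$. The latter map satisfies (A).*

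*Proof.* By strict descent, $x_n$ is not weakly efficient and $x_{n+1}\in\Omega_n$. Scalarization gives the first claim. Since $0\in\Omega$, (4) yields $\|x_{n+1}\|<\|x_n\|$. The hypotheses therefore hold for the enlarged map, with the functionals $(z_n,0)$. Its sublevel sets are weakly compact, which implies (A). □

## 3 An example with three objectives

The exponential cone is the closure $K$ of the open convex cone

$$\{(w,u,v)\in\mathbb R^3: w>0,\ v>we^{-u/w}\}.$$

It is the closed convex cone generated by $(0,0,1)$ and the vectors $(1,s,e^{-s})$, $s\in\mathbb R$. Put

$$z(t)=(-t,1,e^t),\qquad D(r)=e^r-r\ge1.$$

Since $\langle(1,s,e^{-s}),z(t)\rangle=D(t-s)$, we have $z(t)\in K^+$. Let $J=\int_{\mathbb R}D^{-2}$, and define positive functions of $s\ge1$ by

$$\rho^2=18s^{-11}+\tfrac{6783}{4}s^{-23/2},\qquad \omega=\frac{s^{-5}+86s^{-11/2}}{J},\qquad b^2=2s\omega .$$

The constants in $\rho$ are chosen so that

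$$t^4\int_t^\infty(s-t)\rho^2\,(5,4s)\,ds=\big(t^{-5}+85t^{-11/2},\ t^{-4}+84t^{-9/2}\big).\tag{5}$$

This follows from $\int_t^\infty(s-t)s^{-k}ds=t^{2-k}/((k-1)(k-2))$.

On $X=L^2(1,\infty)\times L^2(1,\infty)$, let $F(\xi,\zeta)=F_1(\xi)+F_2(\zeta)$, where

$$F_1(\xi)=\int_1^\infty\big(-5\rho\xi,\ -4s\rho\xi,\ 2s^{-3}e^{-s}\xi^2\big)\,ds,\qquad
F_2(\zeta)=\int_1^\infty\big(\zeta^2,\ s\zeta^2-2b\zeta,\ e^{-s}\zeta^2\big)\,\frac{ds}{2s}.$$

The linear coefficients are square integrable. The quadratic coefficients are bounded and lie in $K$. Thus $F$ is a convex quadratic map. Its third component vanishes only at $0$ and is positive elsewhere. Since $(0,0,1)\in K^+$, the point $0$ is efficient.

**Theorem 1.** *For every $\alpha>0$ and every unit vector $\bar e\in\operatorname{int}(K)$, there is a sequence generated by **ALG1** for this map, with $\alpha_n\equiv\alpha$ and $e_n\equiv\bar e$, such that*

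$$x_n\rightharpoonup0,\qquad\|x_n\|^2\to\tfrac1{20}.$$

*The same sequence is generated, with constant parameters, for the map $(F,\|\cdot\|^2)$ ordered by $K\times\mathbb R_+$, which satisfies (A).*

The component $\xi_n$ will be a profile of almost constant norm that travels to infinity. Its motion increases the first two objectives. The component $\zeta_n$ will be a small bump whose contribution decreases slightly faster. To control both we use an elementary estimate.

**Lemma 3.** *Let $a_n,\theta_n,\varepsilon_n>0$. Suppose that for $n>m$*

$$(1+a_n)|r_n|\le\theta_n|r_{n-1}|+Ma_n\varepsilon_n,\qquad\theta_n\varepsilon_{n-1}\le(1+\tfrac34a_n)\varepsilon_n .$$

*Then $|r_n|\le R\varepsilon_n$ for $n\ge m$, where $R=\max\{4M,|r_m|/\varepsilon_m\}$.*

*Proof.* By induction, $(1+a_n)|r_n|\le R(1+\frac34a_n)\varepsilon_n+\frac14Ra_n\varepsilon_n$. □

*Proof of Theorem 1.*

**Step 1: definition of the sequence.** Starting from $t_0=1$ and $x_0=0$, set

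$$\beta_n=\frac1{\alpha\langle\bar e,z(t_n)\rangle},\qquad\delta_n=\frac{\beta_n}{t_n^3},\qquad t_{n+1}=t_n+\delta_n,$$

$$x_{n+1}=(\xi_{n+1},\zeta_{n+1})=\operatorname*{argmin}_{x\in X}\Big\{\beta_n\langle F(x),z(t_n)\rangle+\tfrac12\|x-x_n\|^2\Big\}.$$

This is the minimization required in Lemma 2. We shall prove the two limits in the statement, and that $F(x_{n+1})\prec_K F(x_n)$ for large $n$. The theorem then follows by applying Lemma 2 to a tail of the sequence.

Constants in $O(\cdot)$ do not depend on $n$ or $s$, and we abbreviate $t=t_n$. The positive function $\langle\bar e,z(t)\rangle$ has order $e^t$ and bounded logarithmic derivative. Hence

$$t_n\to\infty,\qquad\delta_n=O(t^{-3}e^{-t}),\qquad\delta_{n-1}=\delta_n(1+O(\delta_n)).$$

**Step 2: the travelling profile.** Put $\psi_n=\xi_n/\rho$. The optimality condition for $\xi_{n+1}$ is, for each $s$,

$$v_n:=\frac{\psi_{n+1}-\psi_n}{\beta_n}=4s-5t-\Phi_n,\qquad\Phi_n:=4s^{-3}e^{t-s}\psi_{n+1}.\tag{6}$$

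With $E=e^{-|s-t|/2}$, we claim that

$$\psi_{n+1}=t^4(s-t)_++O(s\mathbf 1_{s\ge t}+t^4E),\tag{7}$$

$$v_n=(4s-5t)\mathbf 1_{s\ge t}+O(tE),\qquad\Phi_nv_n=O(t(s+t)E).\tag{8}$$

Let $a_n=4\delta_n(t/s)^3e^{t-s}$.

First suppose that $s\ge t$. With $P(\tau)=\tau^4(s-\tau)$, equation (6) at step $k$ reads $(1+a_k)\psi_{k+1}=\psi_k+\delta_kP'(t_k)$. Taylor's formula gives, for $k\le n$,

$$|\psi_{k+1}-P(t_{k+1})|\le|\psi_k-P(t_k)|+a_k|P(t_{k+1})|+O(\delta_k^2t_k^2s).$$

Here $\sum\delta_k^2t_k^2<\infty$ and $a_k|P(t_{k+1})|=O(\delta_kt^4e^{(t_k-s)/2})$. Both $P(t_0)$ and $P(t_{n+1})-P(t)$ are $O(s)$. Summation gives (7). It follows that $\Phi_n=O(tE)$, which gives (8).

Now suppose that $s<t$. From (6) we get $\Phi_n=e^{\delta_{n-1}}\Phi_{n-1}+a_nv_n$, and therefore

$$(1+a_n)v_n=e^{\delta_{n-1}}v_{n-1}+O(\delta_nt).$$

Since $a_n\ge4\delta_ne^{t-s}$, the hypotheses of Lemma 3 hold with $\varepsilon_n=te^{s-t}$ once $n$ exceeds some $n_1$ independent of $s$. Let $m$ be the larger of $n_1$ and the last index $k$ with $t_k\le s$. Then $v_m/\varepsilon_m$ is bounded, either by the first case or because $m=n_1$ and $s\le t_{n_1}$. We conclude that $v_n=O(te^{s-t})$. Hence $\Phi_n=O(t)$ and $\psi_{n+1}=O(t^4e^{s-t})$. This proves the claim.

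By (7), $\xi_{n+1}-\rho t^4(s-t)_+\to0$ in $L^2$. The function $\rho t^4(s-t)_+$ is supported in $[t,\infty)$, and its squared norm tends to $18\int_1^\infty(r-1)^2r^{-11}dr=1/20$. Thus

$$\xi_n\rightharpoonup0,\qquad\|\xi_n\|^2\to1/20.\tag{9}$$

Write $F_1(\xi_n)-F_1(\xi_{n+1})=\delta_n(W_1,U_1,V_1)$. Then $(W_1,U_1)=t^3\int\rho^2v_n\,(5,4s)\,ds$. The main term of $v_n$ in (8) produces the derivative of (5), so

$$W_1=(t^{-5}+85t^{-11/2})'+O(t^{-7}),\qquad U_1=(t^{-4}+84t^{-9/2})'+O(t^{-6}).\tag{10}$$

Convexity of the third component and (8) give

$$V_1\ge-t^3e^{-t}\int\rho^2\Phi_nv_n\,ds\ge-O(t^{-6}e^{-t}).\tag{11}$$

**Step 3: the compensating bump.** Put $D_n=D(t_n-s)$ and $p_n=\zeta_{n+1}D_n/b$. In this step let $a_n=\beta_nD_n/s$ and $\theta_n=D_n/D_{n-1}$. The optimality condition $\zeta_{n+1}-\zeta_n=-\beta_n(D_n\zeta_{n+1}-b)/s$ becomes

$$(1+a_n)(p_n-1)=\theta_n(p_{n-1}-1)+\theta_n-1.\tag{12}$$

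We have $D_n\ge\max\{1,s-t\}\ge s/(2t)$, so $a_n\ge\delta_nt^2/2$. The first two derivatives of $\log D$ are bounded. Therefore

$$\theta_n=1+O(\delta_n),\qquad\theta_n-\theta_{n-1}=O(\delta_n^2),\qquad a_n-a_{n-1}=O(\delta_na_n).$$

Since $0\le p_0\le1$, each $p_n$ is a bounded function of $s$. Lemma 3 applied to (12) gives $p_n-1=O(t^{-2})$. Subtracting consecutive instances of (12) gives

$$(1+a_n)(p_n-p_{n-1})=\theta_{n-1}(p_{n-1}-p_{n-2})+(\theta_n-\theta_{n-1})p_{n-1}-(a_n-a_{n-1})(p_{n-1}-1).$$

The last two terms are $O(a_n\delta_nt^{-2})$. After a second use of Lemma 3 we have

$$p_n=1+O(t^{-2}),\qquad p_n-p_{n-1}=O(\delta_nt^{-2}).\tag{13}$$

**Step 4: the contribution of the bump.** Let $H(r)$ be either $D(r)^{-2}$ or $e^rD(r)^{-2}$. Both have integral $J$, because their difference is $(1/D)'$. For fixed $k\ge1$,

$$\int_1^\infty s^{-k}H(t-s)\,ds=t^{-k}\Big(J+O\Big(\frac{\log t}t\Big)\Big),\qquad\int_1^\infty\frac{s^{-k}\,ds}{D(t-s)}=O(t^{-k}\log t).\tag{14}$$

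To see this, split the integrals at $|s-t|=t/2$. On the middle part, $s^{-k}=t^{-k}(1+O(|s-t|/t))$. On all parts, use $1/D(r)=O(e^{-r})$ for $r\ge0$ and $1/D(r)=O(1/(1+|r|))$ for $r\le0$.

In particular, $\|\zeta_{n+1}\|^2=O(t^{-4})$. Together with (9), this proves the two limits in the theorem.

Let $\Psi(t)$ be the value of $F_2$ at $b/D(t-\cdot)$, namely

$$\Psi(t)=\int_1^\infty\omega(s)\left[\frac{(1,s,e^{-s})}{D(t-s)^2}-\frac{(0,2,0)}{D(t-s)}\right]ds.$$

The difference $F_2(\zeta_{n+1})-\Psi(t_n)$ is given by the same integral with $(p_n^2-1)D_n^{-2}$ and $(p_n-1)D_n^{-1}$ in place of $D_n^{-2}$ and $D_n^{-1}$. By (13), passing from $n-1$ to $n$ changes these factors by $O(\delta_nt^{-2})D_n^{-2}$ and $O(\delta_nt^{-2})D_n^{-1}$. Hence (14) gives

$$F_2(\zeta_n)-F_2(\zeta_{n+1})=\Psi(t_{n-1})-\Psi(t_n)+\delta_n\big(O(t^{-7}),O(t^{-6}),O(t^{-7}e^{-t})\big).\tag{15}$$

To differentiate $\Psi$, write $e^{-s}=e^{-t}e^{t-s}$ and use

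$$\frac d{dt}\int_1^\infty f(s)g(t-s)\,ds=f(1)g(t-1)+\int_1^\infty f'(s)g(t-s)\,ds.$$

The boundary terms are exponentially small, and (14) yields

$$\begin{aligned}\Psi_1'&=(t^{-5}+86t^{-11/2})'+O(t^{-7}\log t),\\ \Psi_2'&=(t^{-4}+86t^{-9/2})'+O(t^{-6}\log t),\\ \Psi_3'&=-(1+o(1))\,t^{-5}e^{-t}.\end{aligned}\tag{16}$$

**Step 5: strict descent.** Write $F(x_n)-F(x_{n+1})=\delta_n(W,U,V)$. Apply the mean value theorem to each component in (15), recalling that $\delta_n$ is exponentially small in $t$. The leading terms in (10) and (16) cancel. With (11) we obtain

$$W=(\tfrac{11}2+o(1))\,t^{-13/2},\qquad U=(9+o(1))\,t^{-11/2},\qquad V\ge(1-o(1))\,t^{-5}e^{-t}.$$

Thus $U/W=(\frac{18}{11}+o(1))t$. For large $n$ it follows that $W>0$ and $V>We^{-U/W}$. That is, $F(x_{n+1})\prec_KF(x_n)$. □

## 4 The cones that guarantee strong convergence

We say that $C$ *carries a ramp of length $P$* if for every $\varepsilon>0$ there are $z_1,\dots,z_P\in C^+$ and $q_1,\dots,q_P\in C$ with

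$$|\langle q_b,z_a\rangle-(b-a)|<\varepsilon\qquad(1\le a\le b\le P).\tag{17}$$

We call $C$ *ramp-free* if this fails for some $P$. The cone $K$ carries ramps of every length: take $z_a=z(Ra)/R$ and $q_b=(1,Rb,e^{-Rb})$ with $R$ large.

**Theorem 2.** *Let $\dim Y<\infty$.*

1. *Suppose that $C$ is ramp-free, and let $m\ge0$. There is $M=M(C,m)$ such that every sequence generated by **ALG1** (with $\sigma=0$) or **ALG2**, for a convex quadratic map ordered by $C\times\mathbb R^m_+$, satisfies*
$$\|x_i-x_j\|^2\le\frac M{1-\sigma}\big(\|x_i-p\|^2-\|x_j-p\|^2\big)\qquad(i\le j,\ p\in\Omega).\tag{18}$$
*In particular, the sequence converges strongly if it is bounded or if (A) holds.*

2. *Suppose that $C$ is not ramp-free. Then there is a convex quadratic map on a Hilbert space, ordered by $C\times\mathbb R^5_+$ and satisfying (A), for which an **ALG1** sequence with constant $e_n$ and $\alpha_n\to0$ converges weakly but not strongly.*

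The proof needs two propositions. Item 2 of the first is included to show that the criterion can be checked. It combines the factorization of [8] with Ramsey's theorem, which was used in a related way by Averkov [1], following Fawzi [7].

**Proposition 1.**

1. *The cone $\mathbb R_+$ is ramp-free. If $C$ is ramp-free, so is $C\times\mathbb R_+$.*
2. *If $C=\pi(\mathcal E\cap\mathbb S^k_+)$, where $\mathcal E$ is a subspace of the symmetric $k\times k$ matrices and $\pi$ is linear, then $C$ is ramp-free.*

*Proof.* 1. Suppose that $C\times\mathbb R_+$ carries a ramp of length $N$, and let $\varepsilon\to0$ in (17). The contributions of the factor $\mathbb R_+$ are bounded for $a\le b$. Along a subsequence they tend to limits $\kappa(a,b)$, with $\kappa(b,b)=0$. For $a\le b\le c$,
$$\kappa(a,b)\kappa(b,c)=\kappa(a,c)\kappa(b,b)=0.$$
So each index $b$ has $\kappa(\cdot,b)=0$ or $\kappa(b,\cdot)=0$. If $N$ is large, van der Waerden's theorem gives an arithmetic progression of $P$ indices of the same kind. There $\kappa$ vanishes, and division by the common difference gives a ramp of length $P$ in $C$. The same argument without the factor $C$ handles $\mathbb R_+$.

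2. After restricting to the span of the ranges of the matrices in $\mathcal E\cap\mathbb S^k_+$, we may assume that $\mathcal E$ contains a positive definite matrix. For $z\in C^+$, the functional $z\circ\pi$ then extends to a functional that is nonnegative on $\mathbb S^k_+$. Thus $\langle q_b,z_a\rangle=\|Z_a^{1/2}Q_b^{1/2}\|^2$ in the Frobenius norm, with $Z_a,Q_b\in\mathbb S_+^k$.

Given a ramp, let $V(a,b)$, $a\le b$, be subsequential limits of $Z_a^{1/2}Q_b^{1/2}$. Then $\|V(a,b)\|^2=b-a$. Put $d=k^2$ and $m=d^2+2$. To indices $a_1<\dots<a_m<b_1<\dots<b_d$ we attach

- $d$ columns $(V(a_l,b_i))_l$, one for each $b_i$;
- $m$ rows $\big((\langle V(a_l,b_i),V(a_l,b_j)\rangle)_{i,j},\,a_l,\,1\big)\in\mathbb R^m$, one for each $a_l$.

Colour the tuple by the ranks of these two families. If the ramp is long enough, Ramsey's theorem gives a monochromatic set
$$a_1<\dots<a_m<c<c'<b_1<\dots<b_d.$$
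The $d+1$ columns of $c,b_1,\dots,b_d$ are dependent, since this is true before passing to the limit. Any $d$ of them have the same rank, so any $d$ of them span the remaining one. Hence $V(a_l,c)=\sum_i\gamma_iV(a_l,b_i)$ for all $l$, for some $\gamma_i$. In the same way, the row of $c'$ is a combination of the rows of the $a_l$, with coefficients $\nu_l$. Then

$$0\le\Big\|\sum_i\gamma_iV(c',b_i)\Big\|^2=\sum_l\nu_l\|V(a_l,c)\|^2=\sum_l\nu_l(c-a_l)=c-c'<0,$$

a contradiction. □

The second proposition is geometric. For points $x_0,\dots,x_N$ of a Hilbert space, put
$$h(i,j)=\|x_{i-1}-x_j\|^2-\|x_i-x_j\|^2 .$$
We say that they form a *chain of rank $r$ with losses $\ell_i$* if there are points $u_j$ of an $r$-dimensional affine space, and affine functions $\varphi_i$ on it, such that

$$\|d_i\|^2\le\ell_i,\qquad|h(i,j)-\varphi_i(u_j)|\le\varepsilon h(i,j)+\ell_i/\varepsilon\qquad(1\le i\le j\le N,\ 0<\varepsilon\le1).\tag{19}$$

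Taking $\varepsilon=1$ gives

$$h(i,j)\ge-\ell_i,\qquad|\varphi_i(u_j)|\le2h(i,j)+3\ell_i.\tag{20}$$

The first inequality is an approximate form of self-contractedness [6]. Write $\ell(i,j]=\sum_{i<n\le j}\ell_n$, and similarly for other sequences. A *$(P,\eta)$-progression* consists of indices $n_0<\dots<n_P$ and a vector $v\ne0$ with

$$\|x_{n_a}-x_{n_0}-av\|\le\eta\|v\|\quad(0\le a\le P),\qquad\ell(n_0,n_P]\le\eta\|v\|^2.$$

A chain without such a progression remains so if we pass to consecutive points or increase the losses.

**Proposition 2.** *Given $r$, $P$ and $\eta\in(0,\frac12)$, there is $M$ such that every chain of rank $r$ without a $(P,\eta)$-progression satisfies $\|x_0-x_N\|^2\le M\ell(0,N]$.*

*Proof.* If $r=0$, each $\varphi_i$ is constant, and (19) with $j=i$ gives $\varphi_i\le3\ell_i$. Taking $\varepsilon=\frac12$, we get $h(i,N)\le10\ell_i$. Summation shows that $M=10$ works.

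Let $M$ work for rank $r-1$, and suppose that no constant works for rank $r$. Then there are chains of rank $r$ without progressions such that $\|x_0-x_N\|^2>G\ell(0,N]$, with $G\to\infty$. The terms $o(1)$ below refer to this limit and are uniform in the indices.

**Step 1: choice of a scale.** By deleting an initial segment we may assume that $\|x_i-x_N\|^2\le G\ell(i,N]$ for all $i\ge1$. Then

$$\mu_i:=\sum_{n\le i}h(n,N)=\|x_0-x_N\|^2-\|x_i-x_N\|^2>G\ell(0,i]\qquad(i\ge1).$$

Let $T\ge1$ be the first index with $\|x_T-x_0\|^2\ge\mu_T/100$. It exists because $N$ has this property. Rescale so that $\mu_T=1$. Then $\ell(0,T]<1/G$. Hence $\|d_i\|=o(1)$ and, by (20), $\mu_i\le1+o(1)$ for $i\le T$. Let $S\le T$ be the first index with $\mu_S\ge1/4$. Minimality of $T$ and $S$ gives

$$\max_{j\le T}\|x_j-x_0\|\le\tfrac1{10}+o(1),\qquad\|x_S-x_0\|\le\tfrac1{20}+o(1),\qquad\|x_T-x_S\|\ge\tfrac1{20}-o(1).\tag{21}$$

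**Step 2: reduction of the rank.** Let $A=\sum_{i\le S}\varphi_i$. Summing (19) with $\varepsilon=G^{-1/2}$ gives

$$A(u_j)=\|x_0-x_j\|^2-\|x_S-x_j\|^2+o(1)\qquad(S\le j\le T\ \text{or}\ j=N).$$

For large $G$, this and (21) imply

$$c:=A(u_N)-A(u_T)\ge\tfrac15,\qquad|A(u_j)-A(u_i)|\le\tfrac15\|x_j-x_i\|+o(1)\quad(S\le i,j\le T).$$

For $S<n\le T$, put $w_n=|\varphi_n(u_N)-\varphi_n(u_T)|$. By (20) and (21),

$$w(S,T]\le2(\mu_T-\mu_S)+2\|x_S-x_T\|^2+o(1)\le2.$$

Fix $S\le i<i'\le T$, and let $R$ be the diameter of $\{x_i,\dots,x_{i'}\}$. For $i<j\le i'$, replace $u_j$ by

$$u_j-\frac{A(u_j)-A(u_i)}{c}\,(u_N-u_T).$$

The new points lie in the hyperplane $\{A=A(u_i)\}$, and $\varphi_n(u_j)$ changes by at most $(R+o(1))w_n$. So $x_i,\dots,x_{i'}$ is a chain of rank $r-1$ with losses $\ell_n+(R+o(1))w_n$. The induction hypothesis, applied to its segments, gives $R^2\le MR\,w(i,i']+o(1)$. Therefore

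$$\|x_i-x_{i'}\|\le M\,w(i,i']+o(1).\tag{22}$$

**Step 3: extraction of a progression.** For $\tau\in[0,2]$, let $i(\tau)$ be the largest $i\in[S,T]$ with $w(S,i]\le\tau$. Put $y(\tau)=x_{i(\tau)}-x_S$. Since single steps are $o(1)$, (21) and (22) give

$$\|y(\tau)-y(\tau')\|\le M|\tau-\tau'|+o(1),\qquad\|y(0)\|=o(1),\qquad\|y(2)\|\ge\tfrac1{20}-o(1).$$

By the Arzelà–Ascoli argument, a subsequence of the kernels $\langle y(\tau),y(\tau')\rangle$ converges pointwise. The limit is positive semidefinite, so it is the Gram kernel of a curve $\bar y$ in a Hilbert space. This curve is Lipschitz and nonconstant. It therefore has a nonzero derivative at some $\tau\in(0,2)$.

For small $\kappa>0$ and $v=\bar y(\tau+\kappa)-\bar y(\tau)$, we have
$$\|\bar y(\tau+a\kappa)-\bar y(\tau)-av\|<\eta\|v\|\qquad(0\le a\le P).$$
These strict inequalities involve finitely many values of the kernel, so they also hold for $y$ when $G$ is large. Since $\ell(0,T]\to0$, the indices $i(\tau+a\kappa)$ form a progression. This is a contradiction. □

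*Proof of Theorem 2, item 1.* By Proposition 1 we may assume that $m=0$. After translations, $p=0$ and $F(0)=0$. Put $\Delta_i=\|x_{i-1}\|^2-\|x_i\|^2$. Fix $i\le j$, and write

$$h=h(i,j)=\Delta_i+2\langle d_i,x_j\rangle,\qquad k=2\langle Q(x_j),\lambda_i\rangle\ge0,\qquad f=2\langle F(x_j),\lambda_i\rangle .$$

By descent and (4), $0\le f\le\Delta_i$. Since $F(\tau x_j)=(\tau^2-\tau)Q(x_j)+\tau F(x_j)$, inequality (3) with $y=\tau x_j$ implies

$$k\tau^2+(h-k+f-\Delta_i)\tau+\Delta_i\ge0\qquad\forall\tau\in\mathbb R.$$

Hence $|h-k|\le\Delta_i+2\sqrt{k\Delta_i}$. Now use $2\sqrt{k\Delta_i}\le\varepsilon k/2+2\Delta_i/\varepsilon$. With $\varepsilon=1$ this gives $k\le2h+6\Delta_i$, and then

$$|h-k|\le\varepsilon h+6\Delta_i/\varepsilon\qquad(0<\varepsilon\le1).$$

Together with (4), this shows that every finite segment of $\{x_n\}$ is a chain of rank $\dim Y$, with

$$u_j=Q(x_j),\qquad\varphi_i=2\lambda_i,\qquad\ell_i=6\Delta_i/(1-\sigma).$$

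Choose $P$ and $\varepsilon$ for which (17) has no solution, and an integer $R>1/\varepsilon$. Suppose that the chain has an $(RP,\eta)$-progression. Set

$$\tilde q_b=Q(x_{n_b})\in C,\qquad\tilde z_a=2\|v\|^{-2}\sum_{n_{a-1}<i\le n_a}\lambda_i\in C^+.$$

Sum (19) over $n_{a-1}<i\le n_a$, with $j=n_b$ and parameter $\sqrt\eta$. The terms $h(i,j)$ telescope, and we get

$$\langle\tilde q_b,\tilde z_a\rangle=2(b-a)+1+O(\sqrt\eta)\qquad(a\le b),$$

with a constant depending only on $RP$. If $\eta$ is small enough, then $q_b=\tilde q_{Rb}$ and $z_a=\tilde z_{Ra}/(2R)$ solve (17), which is impossible.

So there is no progression for some $\eta$ depending only on $C$, and Proposition 2 gives (18). If $\Omega\neq\emptyset$, then $\|x_n-p\|$ converges, and (18) shows that $\{x_n\}$ is a Cauchy sequence. □

*Proof of Theorem 2, item 2.*

**Step 1: a slowly rotating sequence.** We rotate a vector by many small projections, a device familiar from [10] and [11]. Let $f_k$ and $g_k$, $k\ge1$, form an orthonormal family. Put $P_k=2^{k+3}$ and $y_0=f_1$. For $k=1,2,\dots$, project successively onto the lines through

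$$v_a=(P_k-a)f_k+af_{k+1},\qquad a=1,\dots,P_k.$$

We call the indices of the resulting points $y_j$ *block $k$*. For $a\le b$, the sine of the angle between $v_a$ and $v_b$ is $P_k(b-a)/(\|v_a\|\|v_b\|)$. For consecutive lines it is at most $2/P_k$. Hence $\|y_j\|^2\ge\prod_k(1-4/P_k)\ge1/2$, while $y_j\rightharpoonup0$.

Set $x_j=y_j+\sum_{n>j}2^{-n}g_n$, and let $X$ be the closed span of these points. The bounded functionals

$$\chi_0=2\langle\cdot,g_1\rangle,\qquad\chi_j=\langle\cdot,2^{j+1}g_{j+1}-2^jg_j\rangle\quad(j\ge1)$$

satisfy $\chi_j(x_j)=1$ and $\chi_j(x_i)=0$ for $i\ne j$.

Let $1\le i\le j$, with $j$ in block $k$. Then $\langle d_i,x_j\rangle=\langle y_i-y_{i-1},y_j\rangle$, and this number equals

- $c_ic_j'(j-i)$, with $c_i,c_j'>0$, if $i$ is in block $k$;
- $\langle d_i,f_k\rangle\langle x_j,f_k\rangle$, with both factors nonnegative, if $i$ is in block $k-1$;
- $0$ otherwise.

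**Step 2: factorization through $C'=C\times\mathbb R^2_+$.** Fix numbers $\varepsilon_j>0$ so small that

$$\sum_{j\ge1}\sum_{i=0}^{j}(j+1)\varepsilon_j(1+\|\chi_i\|)(1+\|\chi_j\|)\le\tfrac14.\tag{23}$$

We claim that there are $q_j\in C'$ and $\lambda_i\in(C')^+$ with

$$\|q_j\|\le\varepsilon_j,\qquad|\langle q_j,\lambda_i\rangle-\langle d_i,x_j\rangle|\le\varepsilon_j\qquad(1\le i\le j).\tag{24}$$

At stage $k$, define the $C$-components of $q_j$ and $\lambda_i$ in block $k$ by a sufficiently accurate ramp of length $P_k$, multiplied by $c'_j$ and $c_i$. In the scalar coordinate that has the parity of $k$, give $q_j$ the value $\langle x_j,f_k\rangle$ for $j$ in block $k$. In the same coordinate, give $\lambda_i$ the value $\langle d_i,f_k\rangle$ for $i$ in block $k-1$. Entries that are never assigned are zero.

Now multiply the $q$-entries of stage $k$ by a small positive number, and divide the $\lambda$-entries of stage $k$ by the same number. Their mutual pairings do not change. The norms $\|q_j\|$, and the pairings with the finitely many entries from earlier stages, become as small as we wish. The entry that $\lambda_i$, $i$ in block $k$, receives at stage $k+1$ lies in the other scalar coordinate, so it does not pair with these $q_j$. This proves (24).

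**Step 3: an equivalent scalar product.** Define a symmetric array by $E_{00}=0$ and

$$E_{ij}=\sum_{n=1}^i\big(\langle q_j,\lambda_n\rangle-\langle d_n,x_j\rangle\big)\quad(0\le i<j),\qquad E_{jj}=E_{j-1,j}-\langle q_j,\lambda_j\rangle-\varepsilon_j .$$

Since $\langle d_j,x_j\rangle=0$, (24) gives $|E_{ij}|\le(j+1)\varepsilon_j$ for $i\le j$. By (23),
$$[x,x']=\langle x,x'\rangle+\sum_{i,j}E_{ij}\chi_i(x)\chi_j(x')$$
is an equivalent scalar product on $X$. We use it from now on. The sequence $\{x_j\}$ still converges weakly, but not strongly, to $0$.

The map $F_0(x)=\sum_{j\ge1}(\chi_j(x)^2-\chi_j(x))\,q_j$ is convex quadratic for $C'$, and it vanishes at every $x_j$. For $i\ge1$ and $j\ge0$, put

$$R_{ij}=-[d_i,x_j]-\langle F_0'(x_i)x_j,\lambda_i\rangle .$$

We have $F_0'(x_i)x_i=q_i$, and $F_0'(x_i)x_j=-q_j$ for $j>i$. The definition of $E$ then gives $R_{ii}=\varepsilon_i$, and $R_{ij}=0$ for $j>i$.

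**Step 4: removal of the residuals.** Given numbers $\Lambda_i\ge1$, define symmetric arrays $A^1,A^2$ by $A^1_{00}=A^2_{00}=1$ and

$$A^1_{ii}=A^2_{ii}=\frac{\varepsilon_i}{(1+i)\Lambda_i},\qquad A^2_{ij}=\frac{R_{ij}}{(i-j)\Lambda_i},\quad A^1_{ij}=-jA^2_{ij}\qquad(0\le j<i).$$

Then

$$\Lambda_i(A^1_{ij}+iA^2_{ij})=R_{ij}\qquad(i\ge1,\ j\ge0).\tag{25}$$

Choose the $\Lambda_i$ successively, so large that the following hold.

- The leading principal submatrices of $A^1$ and $A^2$ are positive definite. This is possible because each new Schur complement is $A^1_{ii}-O(\Lambda_i^{-2})$.
- The diagonal entries decrease strictly.
- $\sum_{i,j}|A^l_{ij}|\|\chi_i\|\|\chi_j\|<\infty$ for $l=1,2$.
- $\Lambda_i\ge\langle\bar e,\lambda_i\rangle$, where $\bar e\in\operatorname{int}(C')$ is fixed.

Let $G_l=\frac12\sum_{i,j}A^l_{ij}\chi_i\chi_j$ and $F=(F_0+G_1\bar e,\ G_1,\ G_2)$. This map is convex quadratic for $C\times\mathbb R^4_+$, and $F(x_j)=\frac12A^1_{jj}(\bar e,1,1)$ decreases strictly.

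The functional $\nu_i=(\lambda_i,\ \Lambda_i-\langle\bar e,\lambda_i\rangle,\ i\Lambda_i)$ lies in the positive polar cone. By (25), the derivative at $x_i$ of the convex function
$$\langle F(x),\nu_i\rangle+\tfrac12[x-x_{i-1},x-x_{i-1}]$$
vanishes on every $x_j$. Hence $x_i$ minimizes this function over $X$. Fix a unit interior vector $\tilde e$, and put $\alpha_{i-1}=1/\langle\tilde e,\nu_i\rangle$. These numbers tend to $0$. Lemma 2 completes the proof. □

## 5 Final remarks

**Remark 1.** In dimension one or two, every ordering cone is linearly isomorphic to an orthant, and is therefore ramp-free. By Theorem 2, three is the least dimension of $Y$ in which a convex quadratic map can produce a sequence that converges weakly but not strongly.

**Remark 2.** The positive cone of $L^\infty$ is the infinite dimensional example singled out in [4], and Theorem 1 transfers to it. With the data of Section 3, define $\tilde F:X\to L^\infty(0,\infty)$ by

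$$\tilde F(x)(t)=\|x\|^2\quad(t<1),\qquad\tilde F(x)(t)=\frac{\langle F(x),z(t)\rangle}{\langle\bar e,z(t)\rangle}\quad(t\ge1).$$

Take $\alpha_n\equiv\alpha$, and let $e_n$ be the constant function $1$. Strict descent is preserved, because every interior point of $K$ dominates a positive multiple of $\bar e$. A point strictly better than $x_{n+1}$ in (1) would, by continuity in $t$, be strictly better at $t=t_n$, which is impossible. So we obtain the same **ALG1** sequence, and (A) holds. Thus strong convergence for the componentwise order holds with finitely many quadratic objectives, but can fail with infinitely many.

**Remark 3.** Theorem 1 uses one particular rule for the scalarizations, and other rules may converge strongly on the same map. The theorem asserts (A) only after the fourth objective is added. We have not determined whether a finite-valued quadratic example satisfying (A) exists in dimension three.

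**Remark 4.** Theorem 2 characterizes strong convergence for the whole family of cones $C\times\mathbb R^m_+$. We do not claim that long ramps force a failure for $C$ alone, or with constant parameters, although Theorem 1 proves both for the exponential cone. The constant in (18) comes from a compactness argument and is not explicit.
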